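# The Time Cost of Cooperation through Self-Interaction in Expander Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Weighted self-loops can lower the benefit-to-cost ratio that cooperation needs under weak-selection death-birth updating, but they make agents slow to change. Zeng, Feng, and Szolnoki asked how this gain should be balanced against the fixation time. We find the optimal balance, up to constant factors, on every $N$-vertex expander whose largest degree is at most $2|\mathcal E|/\ln N$. Let the degrees be $k_1\ge\dots\ge k_N$, and let $0<\varepsilon\le1$. Among all self-interaction landscapes with a threshold in $(1,1+\varepsilon]$, the least conditional fixation time has order $\tau/\varepsilon$, where

$$\tau=\sum_{j=1}^N\frac{2|\mathcal E|}{j\,(k_1+\dots+k_j)}.$$

An explicit landscape attains this order, and the degree restriction cannot be dropped. A lower bound of order $\tau$ holds for every landscape on every connected network. Self-interaction can also accelerate fixation. On scale-free expanders with exponent three, the optimal time has order $\sqrt N/\varepsilon$, while the same networks without self-loops need time of order at least $N/\ln N$.

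**Index Terms**—Evolutionary Games, Self-interaction Learning, Fixation Time, Coalescing Random Walks

## I. Introduction

Population structure allows cooperation to spread although defection pays more in each encounter. On a large regular network of degree $k$, death-birth updating favors cooperation when the benefit-to-cost ratio exceeds $k$ [1]. The corresponding threshold of any weighted network can be computed from the meeting times of random walks [2]. A threshold, however, does not say how long a successful cooperator needs to take over.

Zeng, Feng, and Szolnoki [3] lower the threshold with a *self-interaction landscape*, which gives each agent a self-loop whose weight depends on its position. In their conclusion, they state that self-interaction increases the average fixation time, and their first open problem is to balance the two effects. Their third asks which landscapes help on an arbitrary fixed network.

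The difficulty is that the loop weights may differ by arbitrarily many orders of magnitude. The threshold and the fixation time then both depend on random walks with many time scales, which need not mix quickly even on an expander. In this paper, we optimize over all landscapes. Throughout, selection is weak and the underlying network is connected and unweighted. Our contributions are as follows:

1. We construct a landscape from the degree sequence alone. It brings the threshold into $(1,1+\varepsilon]$ on every network, with fixation time $O(\tau/(g\varepsilon))$, where $g$ is the spectral gap.
2. We prove that every landscape on every network needs time $\Omega(\tau)$. On expanders with largest degree at most $2|\mathcal E|/\ln N$, a threshold in $(1,1+\varepsilon]$ needs time $\Omega(\tau/\varepsilon)$. An example shows that this degree restriction is needed.
3. We show that on scale-free expanders with exponent above two, the threshold can approach one while fixation becomes polynomially faster. None of the four degree-based functions tested in [3] gives such an acceleration.

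Sec. II reviews related work, and Sec. III defines the model. Sec. IV states the main theorems, and Sec. V applies them to particular graph families. Sec. VI concludes. The proofs are in the appendices.

## II. Literature Review

Identical self-loops on transitive graphs were analyzed in [4], which separates playing against oneself from keeping one's own strategy. Heterogeneous landscapes were studied in [3], with exact thresholds for regular graphs, stars, and two modified stars. Personalized update rates were optimized numerically for a low threshold in [5]. These works do not optimize the fixation time.

Fixation probability and time have been studied jointly for amplifiers of constant selection [6]. The closest result for games is due to Chowdhury [7]. On a six-site path with designed edge weights and birth-death updating, he shows that a threshold of $1+\varepsilon$ costs time of order $1/\varepsilon$, and he finds the sharp constants. We use death-birth updating, change only the loops, and determine the dependence on the size and degrees of a given network.

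At neutrality, the dynamics is a voter model. Sood and Redner [8] predicted its consensus time on scale-free networks. For lazy random walks, Cooper et al. [9] bounded the coalescence time from above using the spectral gap and the second moment of the degrees. Kanade et al. [10] proved the lower bounds $\Omega(\ln N)$ for all graphs and $\Omega(N)$ for regular graphs. Our Thm. 2(a) contains the continuous-time versions of both and allows arbitrary loop weights.

Slower agents are known to produce faster consensus when inertia grows with the age of an opinion [11]. For fixed heterogeneous rates, mean-field estimates are available [12], [13, Eq. (3)], and they already suggest that slowing a hub can help. Rigorous exponents for rates given by powers of the degree were obtained on subcritical random graphs in [13]. We know of no earlier determination of the optimum over all landscapes, with or without a constraint on cooperation.

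Our proofs adapt several existing ideas. Lem. 3 is a discounted form of the potential-function argument of Coppersmith, Tetali, and Winkler [14]. The last step of Appx. B makes walkers meet at one heavy vertex, as in [13]. We also use level-set truncation from parabolic equations, Metropolis rejection, and Schoenberg's exponential transform of a metric.

## III. Evolutionary Dynamics and Fixation Time

### A. Networks and Landscapes

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $\{1,\dots,N\}$, with $N\ge3$ and degrees $k_1\ge\dots\ge k_N$. Ties are ordered arbitrarily. Put

$$K=2|\mathcal E|,\qquad \nu_i=\frac{k_i}{K},\qquad \kappa_j=\sum_{i\le j}\nu_i,\qquad H=\frac1{\nu_1},\qquad \tau=\sum_{j=1}^N\frac1{j\kappa_j}.$$

Then $\max\{H,\ln N\}\le\tau\le H(1+\ln N)$. Angle brackets denote the average over the $K$ directed edges $(i,j)$ of $\mathcal G$.

Let $Q$ be the simple random walk on $\mathcal G$, and let $g\in(0,1]$ be a lower bound for $1-\lambda_2(Q)$. Thus every function $\varphi$ satisfies

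$$\mathcal D(\varphi):=\tfrac12\langle(\varphi_i-\varphi_j)^2\rangle\ge g\operatorname{Var}_\nu(\varphi).\tag{1}$$

A family of *expanders* is one with $g$ bounded away from zero. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript $g$ allows dependence on $g$.

A landscape $\mathcal L=[\ell_1,\dots,\ell_N]$ adds loops of weights $w_{ii}=\ell_i\ge0$ to the edges of weight $w_{ij}=1$. We write

$$w_i=k_i+\ell_i,\qquad p_{ij}=\frac{w_{ij}}{w_i},\qquad \pi_i=\frac{w_i}{\sum_jw_j},\qquad h_i=\frac{w_i}{k_i},\qquad r_i=\frac1{h_i}.$$

### B. The Condition for Cooperation

We use the donation game of [3]. Agent $i$ has strategy $s_i\in\{0,1\}$ and payoff $f_i=-cs_i+b\sum_jp_{ij}s_j$. Each agent $i$ updates at rate one and copies $j$ with probability proportional to $w_{ij}e^{\delta f_j}$. Define $\eta_{ii}=0$ and

$$\eta_{ij}=1+\tfrac12\sum_l(p_{il}\eta_{lj}+p_{jl}\eta_{il})\quad(i\ne j),\qquad \eta^{(n)}=\sum_{i,j}\pi_ip^{(n)}_{ij}\eta_{ij}.\tag{2}$$

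**Lemma 1** (Allen et al. [2]). *A uniformly placed cooperator fixes with probability*

$$\rho_C=\frac1N+\frac{\delta}{2N}\left[-c\eta^{(2)}+b(\eta^{(3)}-\eta^{(1)})\right]+O(\delta^2).$$

The threshold is therefore $(b/c)^*_{\mathcal L}=\eta^{(2)}/(\eta^{(3)}-\eta^{(1)})$.

### C. The Fixation Time

**Definition 1.** The *fixation time* $T_{\mathcal L}$ is the limit as $\delta\to0$ of the mean time for a uniformly placed cooperator to take over, conditioned on its doing so. For $0<\varepsilon\le1$, a landscape is *$\varepsilon$-cooperative* if $1<(b/c)^*_{\mathcal L}\le1+\varepsilon$. The infimum of $T_{\mathcal L}$ over these landscapes is $T^*(\varepsilon)$.

At $\delta=0$, agent $i$ copies a uniform neighbor at rate $r_i$. Give all agents different labels. Exactly one label wins, so $T_{\mathcal L}$ is the mean time until one label remains.

By voter-model duality [15, Ch. 14], $T_{\mathcal L}$ is also the mean time for coalescing *lineages*, one started at each vertex, to merge into one. A lineage waits at $i$ for an exponential time of mean $h_i$ and then takes a $Q$-step. The mean meeting time of two lineages is $\eta_{ij}/2$, so

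$$\frac2{r_i+r_j}\le\eta_{ij}\le2T_{\mathcal L}\qquad(i\ne j).\tag{3}$$

## IV. The Optimal Balance between Cooperation and Time

We first reduce the threshold condition to a ratio of positive edge averages.

**Lemma 2.** *Let $\chi=(1+\langle r_i\eta_{ij}\rangle)/\langle\eta_{ij}\rangle$ and $0<\varepsilon\le1$. If $\chi\le2\varepsilon/5$, the landscape is $\varepsilon$-cooperative. Conversely, every $\varepsilon$-cooperative landscape has $\chi\le28\varepsilon$.*

The proof is in Appx. A. Our construction is the following.

**Theorem 1.** *For every $\mathcal G$ and $0<\varepsilon\le1$, the landscape*

$$\ell_j=k_j\left[\frac5\varepsilon\left(1+\frac1{j^2\kappa_j}\right)-1\right]\tag{4}$$

*is $\varepsilon$-cooperative and satisfies $T_{\mathcal L}\lesssim\tau/(g\varepsilon)$.*

The proof is in Appx. B. The factor $5/\varepsilon$ lowers the threshold. The second factor makes each hub hold a lineage long enough for others to arrive. Many small hubs collect lineages early, and a few large hubs finish the process.

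**Theorem 2.** *For every $\mathcal G$ and every landscape $\mathcal L$,*

*(a) $T_{\mathcal L}\gtrsim\tau$;*

*(b) if $\mathcal L$ is $\varepsilon$-cooperative, then $T_{\mathcal L}\gtrsim(\ln N)/\varepsilon$;*

*(c) if $\mathcal L$ is $\varepsilon$-cooperative, then $T_{\mathcal L}\gtrsim_g\min\{\tau,H^2\}/\varepsilon$.*

The proof is in Appxs. C and D. Parts (a) and (b) need no expansion, and no part restricts the loop weights. Together, the two theorems give the optimal balance.

**Theorem 3.** *Let $0<\varepsilon\le1$.*

*(a) If $k_1\le2|\mathcal E|/\ln N$, then*

$$T^*(\varepsilon)\asymp_g\frac1\varepsilon\sum_{j=1}^N\frac{2|\mathcal E|}{j\,(k_1+\dots+k_j)}.$$

*(b) Without the degree restriction, $\tau/(\varepsilon\sqrt{\ln N})\lesssim_gT^*(\varepsilon)\lesssim_g\tau/\varepsilon$.*

*(c) For all large even $n$ and all $2\le\Lambda\le\ln n$, there is a network with $N\asymp n$, $g\gtrsim1$, $H\asymp\Lambda$, and $\tau\asymp\Lambda\ln N$, on which*

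$$T^*(\varepsilon)\asymp\frac{\Lambda^2+\ln N}{\varepsilon}\qquad\text{for all }\varepsilon\le1/\Lambda.$$

The proof is in Appx. E. Part (c) shows that the formula in (a) can fail whenever $H\to\infty$ with $H=o(\ln N)$. The choice $\Lambda=\sqrt{\ln n}$ attains the lower bound in (b).

## V. Analysis of Particular Graph Families

### A. Regular Networks, Stars, and Ceiling Fans

A regular network has $H=N$ and $\tau\asymp N$. Hence $T^*(\varepsilon)\asymp_gN/\varepsilon$, however unevenly the loops are allowed to be distributed.

Stars and ceiling fans have $g\ge1/2$ and $H\le3$, so $\tau\asymp\ln N$. Thms. 1 and 2(b) give $T^*(\varepsilon)\asymp(\ln N)/\varepsilon$.

### B. Scale-Free Networks

Call a landscape *flat* if $\max_ih_i\le2\min_ih_i$. This includes the landscape without loops and all landscapes $\ell_i=\lambda k_i$. It also includes the four functions $e^{-k}$, $\ln k$, $1-k^{-1}$, and $(k+1)^{-1}$ tested in [3].

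**Theorem 4.** *Fix $\gamma>2$. Consider any family of expanders with $k_j\asymp(N/j)^{1/(\gamma-1)}$; such families exist. With constants depending only on the family,*

*(a) $T^*(\varepsilon)\asymp N^{(\gamma-2)/(\gamma-1)}/\varepsilon$ for $0<\varepsilon\le1$;*

*(b) every flat landscape has $T_{\mathcal L}\gtrsim M_\gamma$, and every flat $\varepsilon$-cooperative landscape has $T_{\mathcal L}\gtrsim M_\gamma/\varepsilon$, where*

$$M_\gamma=\begin{cases}N^{2(\gamma-2)/(\gamma-1)},&2<\gamma<3,\\ N/\ln N,&\gamma=3,\\ N,&\gamma>3.\end{cases}$$

The proof is in Appx. F. The scale $M_\gamma$ is that of [8], and for $2<\gamma<3$ the optimal landscape replaces it by its square root. At $\gamma=3$, the choice $\varepsilon=N^{-1/4}$ makes the threshold tend to one and gives fixation time $O(N^{3/4})$. Thus self-interaction can improve both quantities at once.

### C. Scope of the Improvement

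Two features of the model matter when interpreting these results. First, a loop returns the share $p_{ii}$ of the benefit to the donor, and this refund is what lets (4) bring the threshold close to one. Second, Lem. 1, (3), and (6) below imply $N\,\partial_\delta\rho_C|_{\delta=0}\le(b-c)T_{\mathcal L}$ for $b>c>0$. Fast fixation therefore limits the size of the first-order advantage. Like the threshold in [3], our constraint concerns its sign.

## VI. Conclusions and Outlooks

On expanders with largest degree at most $2|\mathcal E|/\ln N$, a weak-selection threshold in $(1,1+\varepsilon]$ costs a fixation time of order $\tau/\varepsilon$. This settles the first open problem of [3] for these networks, up to constants. The optimum depends only on the degree sequence, and it can lie polynomially below the fixation time without loops.

Several issues remain. (i) When the spectral gap vanishes, as on lattices and hub-joined stars, our bounds hold but need not match. (ii) We have not optimized the constants, so the results give orders of growth and not estimates for small networks. (iii) The balance at a fixed positive selection strength is open.

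## Appendix A. Proof for Lem. 2

In the neutral process with distinct labels, let $\mu(S)$ be the expected time during which the nonempty proper set $S$ is a label class. By duality, $\eta_{ij}/2$ is the expected time during which $i$ and $j$ have different labels. At such times exactly two classes separate them, so

$$\eta_{ij}=\sum_S\mu(S)\,|\mathbf 1_S(i)-\mathbf 1_S(j)|.\tag{5}$$

In particular, $\eta$ satisfies the triangle inequality.

Put $\eta_i=1+\sum_jp_{ij}\eta_{ij}$. Averaging (2) against $\pi_ip_{ij}^{(n)}$ gives the recurrence of [2],

$$\eta^{(n+1)}=\eta^{(n)}+\sum_i\pi_ip_{ii}^{(n)}\eta_i-1,\qquad\eta^{(0)}=0.$$

Define $R=\sum_i\pi_ir_i\eta_i$ and $\Gamma=\sum_i\pi_i\eta_i(1-p_{ii}^{(2)})$. Since $p_{ii}=1-r_i$, the recurrence yields

$$\eta^{(2)}=2\eta^{(1)}-R,\qquad \eta^{(3)}-\eta^{(1)}=\eta^{(2)}-\Gamma.\tag{6}$$

Both $\eta^{(2)}$ and $\Gamma$ are positive because $N\ge3$. Hence the landscape is $\varepsilon$-cooperative exactly when $\Gamma/\eta^{(2)}\le\varepsilon/(1+\varepsilon)$.

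With $W=\sum_iw_i$, we have $WR=K(1+\langle r_i\eta_{ij}\rangle)$ and $W\eta^{(1)}=K\langle\eta_{ij}\rangle$. Thus $\chi=R/\eta^{(1)}$. We claim that

$$R/14\le\Gamma\le2R.\tag{7}$$

The upper bound follows from $p_{ii}^{(2)}\ge(1-r_i)^2$. For the lower bound, use $1-p_{ii}^{(2)}=\sum_jp_{ij}(1-p_{ji})$ to get

$$W\Gamma\ge\sum_{\{i,j\}\in\mathcal E}\left[\eta_i(1-w_j^{-1})+\eta_j(1-w_i^{-1})\right],\qquad WR=\sum_{\{i,j\}\in\mathcal E}(\eta_i+\eta_j).$$

If $w_i,w_j\ge2$, the bracket is at least $(\eta_i+\eta_j)/2$. Otherwise, say $w_j<2$. Then $j$ is a leaf and $w_i\ge2$. By (2) and the triangle inequality, $\eta_{ij}\ge1+\frac12(\eta_i-1-\eta_{ij})$, so $\eta_{ij}\ge\eta_i/3$. Hence $\eta_j\ge\eta_{ij}/w_j\ge\eta_i/6$, and the bracket is at least $\eta_j/2\ge(\eta_i+\eta_j)/14$. This proves (7).

By (6) and (7), $\chi/28\le\Gamma/\eta^{(2)}\le2\chi/(2-\chi)$. The left inequality gives the converse statement. If $\chi\le2\varepsilon/5$, the right side is at most $\varepsilon/2\le\varepsilon/(1+\varepsilon)$, which gives the direct statement. ∎

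## Appendix B. Proof for Thm. 1: The Fast Landscape

Under (4), every $r_i\le\varepsilon/5$. By (3), $\langle\eta_{ij}\rangle\ge5/\varepsilon$, so $\chi\le2\varepsilon/5$ and Lem. 2 applies.

The factor $5/\varepsilon$ only rescales time. It remains to prove $T_{\mathcal L}\lesssim\tau/g$ for $h_j=1+1/(j^2\kappa_j)$. The generator $L$ of a lineage is reversible for the measure $\omega_j=\nu_jh_j$, with Dirichlet form $\mathcal D$. Write $\|\cdot\|$ for the norm of $L^2(\omega)$. Since $\nu_j/\kappa_j\le1/j$, we have $\sum_j\omega_j\le1+\sum_jj^{-3}<9/4$. Therefore $\|\mathbf 1\|\le3/2$ and $\pi_1\ge4/9$.

**Step 1: reaching the hubs.** Let $\varphi$ vanish on $\{1,\dots,a\}$, and let $\bar\varphi$ and $V$ be its mean and variance under $\nu$. Cauchy–Schwarz gives $\bar\varphi^2\le(1-\kappa_a)\sum_j\nu_j\varphi_j^2$, so

$$\bar\varphi^2\le\sum_j\nu_j\varphi_j^2\le V/\kappa_a.\tag{8}$$

Using $\varphi_j^2\le2\bar\varphi^2+2(\varphi_j-\bar\varphi)^2$, we also get

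$$\sum_{j>a}\frac{\nu_j\varphi_j^2}{j^2\kappa_j}\le2\bar\varphi^2\sum_{j\ge2}j^{-3}+\frac V{2\kappa_a}\le\frac V{\kappa_a}.$$

Adding these bounds and applying (1) gives

$$\mathcal D(\varphi)\ge\tfrac12g\kappa_a\|\varphi\|^2.\tag{9}$$

**Step 2: reducing the number of lineages.** Let $u_t(j)$ be the probability that $j$ holds a lineage at time $t$, and put $z_t=u_t/\omega$. Coalescence only removes lineages, so reversibility gives $\partial_tz_t\le Lz_t$.

Fix $a\le N$. The indices $j\le a$ with $\nu_j\ge\kappa_a/(2a)$ form an initial segment $\{1,\dots,a'\}$, and $\kappa_{a'}\ge\kappa_a/2$. On this segment $\omega_j\ge1/(2a^3)$. Since $u_t\le1$, the function $\varphi_t=(z_t-2a^3)_+$ vanishes there.

For all $i,j$, we have $(\varphi_i-\varphi_j)(z_i-z_j)\ge(\varphi_i-\varphi_j)^2$. With (9), this gives

$$\frac12\frac d{dt}\|\varphi_t\|^2\le-\mathcal D(\varphi_t)\le-\frac{g\kappa_a}4\|\varphi_t\|^2.$$

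Hence $\|z_{t+s}\|\le3a^3+e^{-g\kappa_as/4}\|z_t\|$. In time $14/(g\kappa_a)$, the bound $\|z\|\le32a^3$ therefore improves to $\|z\|\le4a^3=32(a/2)^3$.

Initially $\|z_0\|^2\le NK\le N^3$. We may thus start with the largest power of two $a\le N$ and halve down to $a=1$. This yields $\|z_{t_0}\|\le4$ at the time

$$t_0=\frac{14}g\sum_{m\ge0:\,2^m\le N}\frac1{\kappa_{2^m}}\le\frac{28\tau}g.$$

**Step 3: finishing at vertex 1.** At time $t_0$, the expected number of lineages is at most $\|\mathbf 1\|\|z_{t_0}\|\le6$. With probability at least $1/2$, there are at most 12.

Continue them as independent walks, from which the coalescing system is obtained by deleting one walk at each meeting. Let $t_1=7/(g\nu_1)$. By (9) with $a=1$, the expected number that avoid vertex 1 for a further time $t_1$ is at most $6e^{-7/2}<1/4$. So with probability at least $1/4$, there are at most 12 walks and all of them visit vertex 1.

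A reversible continuous-time chain started at vertex 1 is there at any given time with probability at least $\pi_1$. Conditioning on the hitting times, we find that all walks are at vertex 1 at time $t_0+t_1\le35\tau/g$ with probability at least $\frac14(4/9)^{12}$. On this event coalescence is complete. The same bound holds from any subset of occupied vertices, so repeating the trial gives $T_{\mathcal L}\lesssim\tau/g$. ∎

## Appendix C. Proof for Thm. 2(a) and (b): Arbitrary Networks

A landscape changes when a lineage moves but not where it moves. The next lemma holds for every order of moves.

**Lemma 3.** *Two tokens start at independent vertices of law $\nu$. At each turn, one token takes a $Q$-step, and it is chosen without knowledge of future steps. For $B\subseteq\mathcal V$, the probability that they share a vertex of $B$ at some time up to turn $n$ is at most $e(n+1)\max_{x\in B}\nu_x$.*

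*Proof.* The case $n=0$ is immediate. Otherwise, put $\theta=n/(n+1)$ and

$$\Psi(x,y)=\sum_{l\ge0}\theta^l\,Q^l(x,y)/\nu_y.$$

This function is symmetric and satisfies $\theta\sum_{x'}Q(x,x')\Psi(x',y)\le\Psi(x,y)$. So $\theta^t\Psi$, evaluated at the positions after turn $t$, is a nonnegative supermartingale whichever token moves. Its initial mean is $n+1$. At a meeting at $x$ by turn $n$, its value is at least $\theta^n/\nu_x\ge1/(e\nu_x)$. The maximal inequality completes the proof. ∎

**Lemma 4.** *For each $\beta\in(0,1]$, there is $\alpha=\alpha(\beta)>0$ with the following property. On any network, if $h_i\ge h$ throughout a set $U$ with $\nu(U)\ge\beta$, then*

$$T_{\mathcal L}\ge\frac{\alpha\beta h}{16}\sum_{j:\,\kappa_j\le\alpha}\frac1{j\kappa_j}.\tag{10}$$

*Proof.* We follow many lineages and discard them in stages. The survivors will stay distributed as $\nu$ while avoiding the hubs at which they would probably meet.

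**Step 1: the stages.** Assume that the sum in (10) is nonempty. Let $a_m=2^{2^m-1}$ for $m\ge0$. For those $m$ with $a_m\le N$ and $\kappa_{a_m}\le\alpha$, put $\sigma_m=2^m/\kappa_{a_m}$, and let $\sigma$ be their sum. Since $\sum_{a_m\le j<a_{m+1}}1/j\le2^m$, the sum in (10) is at most $\sigma$.

Keep the set $I$ of these indices for which $\sigma_m\ge2^{-m-2}\sigma$. Then $\sum_{m\in I}\sigma_m\ge\sigma/2$. For $m\in I$, define

$$A_m=\{1,\dots,a_m\},\qquad t_m=\alpha\sigma_m\ge1,\qquad q_m=\tfrac12e^{-2^m/8}.$$

The stages are performed in decreasing order of $m$. Each walker carries an *internal clock* that runs at speed $r_i$ when it is at $i$. On this clock it is the rate-one $Q$-walk, whose law from $x$ we denote by $\mathbb P_x$.

**Step 2: one stage.** Let $\widetilde{\mathbb P}_x$ be the law of this walk with all jumps between $A_m$ and its complement suppressed. It is reversible for $\nu$. For a path $X$ on $[0,t_m]$, put $J=\int_0^{t_m}Q(X_t,A_m)\,dt$. On paths avoiding $A_m$, we have $d\mathbb P_x=e^{-J}d\widetilde{\mathbb P}_x$.

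Call a path *safe* if it avoids $A_m$ and has $J\le2^m/8$. Since $\widetilde{\mathbb E}_\nu J=t_m\kappa_{a_m}=\alpha2^m$, Markov's inequality gives

$$\widetilde{\mathbb P}_\nu(\text{unsafe})\le\kappa_{a_m}+8\alpha\le9\alpha.\tag{11}$$

A walker entering stage $m$ at $x$ tosses a fair coin.

- On heads, it *runs* for internal time $t_m$ and is discarded as soon as it is in $A_m$. At the end, it is kept with probability $2q_me^J\le1$ if its path is safe, and is discarded otherwise.
- On tails, it skips the stage in zero time and is kept with probability $2q_m\widetilde{\mathbb P}_x(\text{unsafe})$.

The walker passes the stage with probability exactly $q_m$, whatever $x$ is. Conditioned on passing, it behaves as follows: it draws a path from $\widetilde{\mathbb P}_x$, follows the path if it is safe, and otherwise stays at $x$. Safety is invariant under time reversal, so this transition preserves $\nu$.

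**Step 3: long-lived walkers.** Put $n_*=12/\beta$. Start a Poisson number of independent walkers from $\nu$, with mean $n_*/\prod_{m\in I}q_m$. Those entering stage $m$ have entry points of law $\nu$, and their mean number is

$$n_m=n_*\prod_{l\in I,\ l\le m}q_l^{-1}\le n_*2^{m+1}e^{2^m/4}.$$

Take $\alpha\le\beta/18$, and put $t_*=\sum_{m\in I}t_m\ge\alpha\sigma/2$. Condition a walker on passing every stage. By stationarity and (11), its internal time in $U$ has mean at least $(\beta-9\alpha)t_*\ge\beta t_*/2$. This time is at most $t_*$, so it is at least $\beta t_*/4$ with probability at least $\beta/4$.

The number of walkers that pass all stages and spend this long in $U$ is Poisson with mean at least 3. With probability greater than $0.8$, there are at least two. Each of them runs for real time at least $\alpha\beta h\sigma/8$.

**Step 4: collisions.** Fix $m\ge l$ in $I$. Condition on one walker entering stage $m$ and another entering stage $l$. Their entry points are independent with law $\nu$. Their internal jump times are independent of these points and of the jump directions, and the mean total number of jumps is at most $t_m+t_l$.

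The real-time order of the jumps is determined by the entry times, the internal jump times, and past positions. So Lem. 3 applies conditionally on the internal jump times. A collision during the two runs must occur outside $A_m$, where $\nu_x\le\kappa_{a_m}/a_m$. Its probability is therefore at most

$$e(t_m+t_l+1)\frac{\kappa_{a_m}}{a_m}\le3e\alpha\sigma\frac{\kappa_{a_m}}{a_m}\le\frac{3e\alpha\,4^{m+1}}{a_m},$$

where the last inequality uses $m\in I$. The expected number of such ordered pairs of distinct walkers is $n_mn_l\le n_m^2$. The probability of any collision between running walkers is thus at most

$$3e\alpha n_*^2\sum_{m\ge0}(m+1)\,16^{m+1}e^{2^m/2}\,2^{1-2^m}.$$

The series converges because $e^{1/2}<2$. Choose $\alpha$ so that this bound is at most $1/4$.

Now carry out the same procedure with lineages of the coalescing system. All discarding decisions use only the past, so the two constructions have the same law until the first collision between running walkers. With probability greater than $1/2$, two distinct lineages therefore persist for time $\alpha\beta h\sigma/8$. This proves (10). ∎

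We also need a waiting-time bound. Suppose that $r_i\le r$ on a nonempty set $S$. Coalescence requires all but one of the lineages starting in $S$ to move, so

$$T_{\mathcal L}\ge\frac1r\sum_{j=2}^{|S|}\frac1j\ge\frac{\ln|S|}{2r}.\tag{12}$$

**Proof of (a).** Apply Lem. 4 with $U=\mathcal V$ and $h=\beta=1$. The terms of $\tau$ omitted from (10) sum to at most $(1+\ln N)/\alpha$. This is $\lesssim T_{\mathcal L}$ by (12) with $S=\mathcal V$ and $r=1$.

**Proof of (b).** Lem. 2 and the symmetry of $\eta$ give

$$\langle(r_i+r_j)\eta_{ij}\rangle\le56\varepsilon\langle\eta_{ij}\rangle,\qquad\langle\eta_{ij}\rangle\ge\frac1{28\varepsilon}.$$

Let $S=\{i:r_i\le112\varepsilon\}$. By the first inequality, the edges inside $S$ carry at least half of $\langle\eta_{ij}\rangle$. By (3), it follows that $2T_{\mathcal L}|S|^2/K\ge1/(56\varepsilon)$. If $|S|\le N^{1/4}$, this gives $T_{\mathcal L}\gtrsim\sqrt N/\varepsilon$. Otherwise, (12) gives $T_{\mathcal L}\gtrsim(\ln N)/\varepsilon$. ∎

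## Appendix D. Proof for Thm. 2(c): The Cost of a Low Threshold

We show that either agents holding a fixed share of the total degree are slow, or the fixation time is already of order $H^2/\varepsilon$.

Put $\beta=g/16$ and $n=\lfloor H/100\rfloor$. We may assume $n\ge320/(g\beta)$, since otherwise $H\lesssim_g1$ and part (b) suffices. We use two quantiles.

- Let $r_*$ be the least number for which $U=\{i:r_i\le r_*\}$ has $\nu(U)\ge\beta$. Then $\nu\{i:r_i<r_*\}<\beta$.
- Let $\eta_*$ be the least number with $(\nu\otimes\nu)\{\eta_{xy}\le\eta_*\}\ge3/4$. Then $(\nu\otimes\nu)\{\eta_{xy}\ge\eta_*\}\ge1/4$.

For a stationary discrete-time $Q$-walk $Z$ and a symmetric set $F$ containing a fraction $\phi$ of the directed edges,

$$\operatorname{Var}\sum_{t<n}\mathbf 1_U(Z_t)\le\frac{3n\nu(U)}g,\qquad\operatorname{Var}\sum_{t<n}\mathbf 1_F(Z_t,Z_{t+1})\le\frac{3n\phi}g.\tag{13}$$

Indeed, the covariances at lag $l\ge1$ are $\operatorname{Cov}_\nu(\mathbf 1_U,Q^l\mathbf 1_U)$ and $\operatorname{Cov}_\nu(\psi,Q^{l-1}\psi)$, where $\psi(x)=\sum_yQ(x,y)\mathbf 1_F(x,y)$. Expand them in eigenvectors. For each eigenvalue in $[-1,1-g]$, the resulting partial geometric sums are at most $1/g$, which gives (13).

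Start two independent lineages from $\nu$, and let $M$ be their meeting time. By Lem. 3, they meet within their first $2n$ jumps in total with probability at most $e(2n+1)/H<1/10$. Hence

$$\mathbb P(\text{one lineage completes }n\text{ jumps before }M)\ge9/10.\tag{14}$$

**Step 1: typical meeting times are long.** The first $n$ jumps of a lineage take time at least $r_*^{-1}\sum_{t<n}E_t\mathbf 1_U(Z_t)$, where the $E_t$ are independent standard exponentials. The sum has mean $n\nu(U)$ and, by (13), variance at most $4n\nu(U)/g$. By Chebyshev's inequality, this time is less than $t'=n\beta/(2r_*)$ with probability at most $16/(gn\beta)\le1/20$.

With (14), we get $\mathbb P(M\ge t')\ge4/5$. On the other hand, Markov's inequality and the definition of $\eta_*$ give $\mathbb P(M\ge t')\le1/4+\eta_*/(2t')$. Therefore

$$\eta_*\ge\frac{n\beta}{2r_*}.\tag{15}$$

**Step 2: few edges have much longer meeting times.** Let $F$ consist of the directed edges with $\eta_{ij}>20\eta_*$. The value of $\eta$ at the two lineages, stopped at $M$, is a nonnegative supermartingale. It ever exceeds $10\eta_*$ with probability at most $1/4+1/10$.

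If a lineage crosses an edge of $F$ before $M$, the triangle inequality forces this value above $10\eta_*$ just before or just after the jump. By (14), with probability at least $0.55$, one of the two lineages avoids $F$ in its first $n$ jumps. A single stationary walk thus avoids $F$ for $n$ steps with probability at least $1/4$. By (13) and Chebyshev's inequality, $\phi\le12/(gn)$. Using (3), we obtain

$$\langle\eta_{ij}\rangle\le20\eta_*+\frac{24T_{\mathcal L}}{gn}.\tag{16}$$

**Step 3: fast agents contribute to $\chi$.** With $\mu$ as in (5), take independent Poisson variables $Y_S$ of means $\mu(S)/(2\eta_*)$. Put $\varphi_x=(-1)^{\sum_{S\ni x}Y_S}$. Then

$$d_{xy}:=\tfrac12\mathbb E(\varphi_x-\varphi_y)^2=1-e^{-\eta_{xy}/\eta_*}.$$

Applying (1) to $\varphi$ and taking expectations gives

$$\langle d_{ij}\rangle\ge g\sum_{x,y}\nu_x\nu_yd_{xy}\ge\frac{g(1-e^{-1})}4\ge2\beta.$$

We have $d_{ij}\le1$ and $\eta_{ij}\ge\eta_*d_{ij}$. The directed edges with $r_i<r_*$ form a fraction less than $\beta$. Hence

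$$\langle r_i\eta_{ij}\rangle\ge\beta r_*\eta_*.\tag{17}$$

**Step 4: conclusion.** Lem. 2, (16), and (17) give

$$\beta r_*\eta_*\le28\varepsilon\left(20\eta_*+\frac{24T_{\mathcal L}}{gn}\right).$$

If $\beta r_*>1120\varepsilon$, this inequality and (15) yield

$$T_{\mathcal L}\ge\frac{gn\beta r_*\eta_*}{1344\,\varepsilon}\ge\frac{g\beta^2n^2}{2688\,\varepsilon}\gtrsim_g\frac{H^2}\varepsilon.$$

Otherwise, $h_i\ge\beta/(1120\varepsilon)$ throughout $U$. Lem. 4 then accounts for the terms of $\tau/\varepsilon$ with $\kappa_j\le\alpha(\beta)$. The remaining terms sum to at most $(1+\ln N)/(\alpha\varepsilon)$, which is $\lesssim_gT_{\mathcal L}$ by part (b). Thus $T_{\mathcal L}\gtrsim_g\tau/\varepsilon$. ∎

## Appendix E. Proof for Thm. 3: Sharpness

In (a), we have $H\ge\ln N$, so $\tau\le H(1+\ln N)\le2H^2$. Thms. 1 and 2(c) give the claim. For (b), the same argument applies if $\tau\le H^2$. Otherwise, Thm. 2(b) and (c) give

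$$\varepsilon T^*(\varepsilon)\gtrsim_g\max\{H^2,\ln N\}\ge H\sqrt{\ln N}\gtrsim\tau/\sqrt{\ln N}.$$

**An extension property.** Take a 3-regular expander as a *base*. Add new vertices and edges so that the new edges split into paths of length at most three, each with an end in the base. If each base vertex lies on boundedly many paths, the result is again an expander.

To see this, let $\bar\varphi$ be the mean of $\varphi$ on the base. For $x$ on a path with base end $y$,

$$(\varphi_x-\bar\varphi)^2\le4(\varphi_y-\bar\varphi)^2+4\sum_{\{i,j\}\text{ on the path}}(\varphi_i-\varphi_j)^2.$$

Sum over the paths and use (1) on the base. This bounds $\sum_xk_x(\varphi_x-\bar\varphi)^2$ by a constant times $\sum_{\{i,j\}\in\mathcal E}(\varphi_i-\varphi_j)^2$, as required.

**The network for (c).** Take a base with $n$ vertices, and let $d=\lfloor n/\Lambda\rfloor$. Join a new vertex $v$ to $d$ base vertices. Add a vertex $u$ and $d$ *middle* vertices, each adjacent to exactly $u$ and $v$.

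The extension property gives $g\gtrsim1$. The largest degree is $k_v=2d$, so $H\asymp\Lambda$. For $j\le d$ we have $\kappa_j\asymp1/\Lambda$, so $\tau\asymp\Lambda\ln N$. Thm. 2(b) and (c) now give the claimed lower bound.

For the upper bound, set $h_i=1$ on the base and $h_i=h'=10/\varepsilon$ on the middle vertices. Set $h_u=C\Lambda^2/\varepsilon$ for a large constant $C\ge10$, and let $h_v\to\infty$. In the limit, $v$ absorbs every lineage. The finite linear systems for $\eta$ and $T_{\mathcal L}$ remain nonsingular, so it suffices to bound their limiting values.

**The threshold.** A lineage from the base moves as the loop-free walk until it hits $v$. By (1) and (8), that walk, started from $\nu$, avoids $v$ for time $t$ with probability at most $e^{-gt/H}$. Since $\eta_{ij}$ is at most twice the sum of the two mean hitting times of $v$, the edges with $i$ in the base contribute $O(\Lambda)$ to $\langle r_i\eta_{ij}\rangle$. All other vertices have $r_i\le\varepsilon/10$.

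Each middle vertex $x$ satisfies $\eta_{ux}+\eta_{xv}\ge\eta_{uv}\ge2h_u$. Thus $\langle\eta_{ij}\rangle\gtrsim C\Lambda/\varepsilon$, and $\chi\le\varepsilon/10+O(\varepsilon/C)\le\varepsilon/5$ for large $C$. Lem. 2 therefore applies for all sufficiently large finite $h_v$.

**The time.** By the same tail bound and a union bound, all base lineages reach $v$ in mean time $O(\Lambda\ln n)$. Lineages enter the middle vertices only from $u$, at total rate at most $1/h_u$. At time $h'\ln n$, their expected number there is at most $d/n+h'/h_u\le2$. There is at most one more at $u$. Each of these reaches $v$ in mean time $O(h_u)$. Hence

$$T_{\mathcal L}\lesssim\Lambda\ln n+\frac{\Lambda^2+\ln n}\varepsilon,$$

which proves (c) for $\varepsilon\le1/\Lambda$. ∎

## Appendix F. Proof for Thm. 4: Scale-Free Networks

For existence, take a 3-regular expander with $n$ vertices and add $n$ new vertices. Join the $j$th of them to $\lceil(n/j)^{1/(\gamma-1)}\rceil$ base vertices, assigned in cyclic order. There are $O(n)$ new edges, so each base vertex receives boundedly many. The extension property of Appx. E applies, and the degrees have the required order.

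For any family in the theorem, summing the degrees gives $K\asymp N$ and $\kappa_j\asymp(j/N)^{(\gamma-2)/(\gamma-1)}$. Hence $\tau\asymp H\asymp N^{(\gamma-2)/(\gamma-1)}$, and (a) follows from Thms. 1 and 2(c).

For (b), we use the standard first-moment bound on meeting times, as in [13, Prop. 3.7]. Put $\zeta=\sum_i\nu_i^2$, so that $1/\zeta\asymp M_\gamma$. Let $h=\min_ih_i$. A flat landscape has $\pi_i\le2\nu_i$. Two independent stationary lineages therefore meet by time $t$ with probability at most

$$\sum_i\pi_i^2(1+2r_it)\le4\zeta(1+2t/h).$$

If $\zeta\le1/16$, the choice $t=h/(32\zeta)$ gives $T_{\mathcal L}\ge h/(64\zeta)$. If $\zeta>1/16$, the same bound follows from (3). Since $h\ge1$, the first claim follows.

If the landscape is also $\varepsilon$-cooperative, Lem. 2 gives $1/(2h)\le\min_ir_i\le\chi\le28\varepsilon$. Thus $h\ge1/(56\varepsilon)$, which proves the second claim. ∎
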